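\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\bw}{\mathbf{W}}
\newcommand{\argmin}{\mathrm{argmin}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}

\begin{document}

\title{The de-sparsified Lasso in misspecified linear models:\\
a short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of B\"uhlmann and van de
Geer (2015) that the de-sparsified Lasso is asymptotically normal in a
misspecified linear model with random design. An inequality between real
numbers takes the place of compatibility conditions and oracle inequalities.
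One argument covers the Lasso and the square root Lasso, under both $\ell_0$-
and $\ell_r$-sparsity. It also shows that the upper bounds on $\ell_1$-norms and
maximal eigenvalues in the original assumptions can be dropped.
\end{abstract}

\section{Introduction}

Confidence intervals for single coefficients of a high-dimensional regression
are commonly based on the de-sparsified Lasso \citep{zz14,vdgetal14,jm14}.
\citet[Th.~1]{bvdg15} showed that for random design the regression function
need not be linear: the estimator is asymptotically normal around the
coefficient of the best linear approximation, with a variance of sandwich form.
Related results have since been obtained for time series \citep{asw23} and for
heavy-tailed designs with a small approximation error \citep{vo26}. These have
different moment and growth conditions and do not contain the theorem.

Most of the work in the theorem lies in bounding the $\ell_1$-errors of two
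penalized regressions. The original proof imports these bounds. It uses a
result on the compatibility condition for random matrices and an oracle
inequality for the Lasso \citep[Ch.~6]{bvdg11}, a second oracle inequality for
the square root Lasso \citep{vdg14}, and an extension to weak sparsity
\citep[Sec.~5]{vdgs15}. The two later papers likewise go through compatibility
constants or restricted eigenvalues.

Our contribution is a proof of the full theorem which needs none of this. If
$\delta$ is the estimation error, the Karush--Kuhn--Tucker (KKT) conditions
bound the ratio $\|\delta\|_2^2/\|\delta\|_1$. A scalar inequality, summed over
all coordinates, turns this into a bound on $\|\delta\|_1$. We also prove the
one maximal inequality that is needed, so that the only substantial result
quoted is Lindeberg's central limit theorem. The concluding decomposition of the
estimator is that of the original proof. Section \ref{sec.disc} compares the
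arguments and gives the sources of the ideas we use.

\section{The de-sparsified Lasso}

The data are a response vector $Y\in\R^n$ and an $n\times p$ matrix $\bx$ with
columns $X_1,\ldots,X_p$. Deleting column $j$ gives $\bx_{-j}$. We write
\[
\tau=\sqrt{\log(p)/n},\qquad \|u\|_n=\|u\|_2/\sqrt n\quad(u\in\R^n),
\]
and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. The
initial estimator is the Lasso
\[
\hat\beta\in\argmin_\beta\big(\|Y-\bx\beta\|_n^2+\lambda\|\beta\|_1\big).
\]
The column $X_j$ is regressed on the others by the Lasso or by the square root
Lasso \citep{bcw11}:
\begin{align}
\hat\gamma_j&\in\argmin_\gamma\big(\|X_j-\bx_{-j}\gamma\|_n^2
  +\lambda_X\|\gamma\|_1\big),\label{node}\\
\text{or}\qquad
\hat\gamma_j&\in\argmin_\gamma\big(\|X_j-\bx_{-j}\gamma\|_n
  +\lambda_X\|\gamma\|_1\big).\label{nodesqrt}
\end{align}
Any measurable choice of minimizers is allowed. With
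$Z_j=X_j-\bx_{-j}\hat\gamma_j$, the de-sparsified Lasso is
\begin{equation}\label{desp}
\hat b_j=\frac{Z_j^T(Y-\bx_{-j}\hat\beta_{-j})}{Z_j^TX_j}.
\end{equation}
Limits are taken as $n\to\infty$. The dimension $p\ge2$, the index $j$ and the
distribution of the data may depend on $n$, and $p$ need not diverge.

\section{Random design model}

The observations are $n$ independent copies of $(Y^{(0)},X^{(0)})$, where
\[
Y^{(0)}=f^0(X^{(0)})+\xi^{(0)}.
\]
Here $X^{(0)}$, $f^0(X^{(0)})$ and $\xi^{(0)}$ are centered and square
integrable, and $\xi^{(0)}$ is independent of $X^{(0)}$. The target $\beta^0$
and the vector $\gamma_j^0$ are the coefficients of the $L_2$-projections
\begin{equation}\label{proj}
\begin{aligned}
Y^{(0)}&=(X^{(0)})^T\beta^0+\eps^{(0)},
 &\qquad \EE[\eps^{(0)}X^{(0)}]&=0,\\
X_j^{(0)}&=(X_{-j}^{(0)})^T\gamma_j^0+Z_j^{(0)},
 &\qquad \EE[Z_j^{(0)}X_{-j}^{(0)}]&=0.
\end{aligned}
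\end{equation}
The corresponding error vectors in the sample are $\eps=Y-\bx\beta^0$ and
$Z_j^0=X_j-\bx_{-j}\gamma_j^0$. Let $S_0$ and $S_j$ be the supports of $\beta^0$
and $\gamma_j^0$. Let $\hat\Lambda_{\max}^2(S)$ be the largest eigenvalue of
$\bx_S^T\bx_S/n$, where $\bx_S$ consists of the columns indexed by $S$.

\medskip\noindent
\textbf{Assumptions.} These are the conditions of \citet{bvdg15}, with the same
labels. All constants are positive, finite and independent of $n$.
\begin{description}
\item[(A1)] The eigenvalues of $\Sigma=\mathrm{Cov}(X^{(0)})$ are at least $C_1$.
\item[(A2)] $\max_k|X_k^{(0)}|\le C_2$ almost surely.
\item[(A3)] $|Z_j^{(0)}|\le C_3$ almost surely.
\item[(A4)] Either (a) $\|\gamma_j^0\|_r^r=o(\tau^{r-1}/\sqrt{\log p})$ for some
$0<r<1$, together with $\|\gamma_j^0\|_1=o(1/\tau)$ and
$\hat\Lambda_{\max}(S_j)=O_P(1)$; or (b) $|S_j|=o(\sqrt n/\log p)$.
\item[(A5)] Either (a)
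$\|\beta^0\|_r^r\,\hat\Lambda_{\max}^r(S_0)=o_P(\tau^{r-1}/\sqrt{\log p})$ for
some $0<r<1$, together with $\|\beta^0\|_1=o(1/\tau)$ and
$\hat\Lambda_{\max}(S_0)=O_P(1)$; or (b) $|S_0|=o(\sqrt n/\log p)$.
\item[(A6)] $\omega_{p;jj}^2:=\EE|\eps^{(0)}Z_j^{(0)}|^2\ge C_4$.
\item[(A7)] Either (a) $|\eps^{(0)}|\le V$ for a fixed random variable $V$ with
$\EE V^2<\infty$; or (b) $\EE|\eps^{(0)}|^{2+\eta}\le C_5$ for some $\eta>0$.
\end{description}
Under either form of (A7), the variables $|\eps^{(0)}|^2$ are uniformly
integrable as $n$ varies. In particular, $\EE|\eps^{(0)}|^2\le C_6$ for some
constant $C_6$.

\begin{theo}[\citealp{bvdg15}]\label{th1}
Assume (A1)--(A7). Let $\lambda=D_1\tau$ and $\lambda_X=D_2\tau$ with
sufficiently large constants $D_1,D_2$; it is enough that
\begin{equation}\label{tuning}
D_1\ge16\,C_2\sqrt{C_6},\qquad D_2\ge16\,C_2C_3\max(1,C_1^{-1/2}).
\end{equation}
Then the estimator (\ref{desp}), based on either (\ref{node}) or
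(\ref{nodesqrt}), satisfies
\[
\sqrt n\,\frac{Z_j^TX_j/n}{\omega_{p;jj}}\,(\hat b_j-\beta_j^0)
\Rightarrow\mathcal N(0,1).
\]
\end{theo}
We prove this in Section \ref{sec.proofs}.

\medskip\noindent
\textbf{Remark 1.} Following \citet{zz14}, we measure sparsity by the capped
$\ell_1$-norm $\rho_t(\theta)=\sum_k\min(|\theta_k|,t)$. The proof uses (A4) and
(A5) only to deduce
\begin{equation}\label{sparse}
\rho_\tau(\beta^0)+\rho_\tau(\gamma_j^0)=o(1/\sqrt{\log p}).\tag{S}
\end{equation}
The theorem therefore holds with (S) in their place. The upper bounds on the
$\ell_1$-norms and on $\hat\Lambda_{\max}$ are never used.

\section{Discussion}\label{sec.disc}

Table \ref{tab} lists the steps of the usual argument and what replaces them.
There are two savings. First, Lemma \ref{lem.det} treats all coordinates alike.
There is thus no active set to choose, and no cone on which the sample Gram
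matrix must be bounded from below. Secondly, the loss function enters only
through its convexity and its gradients at the estimator and at the target. The
square root Lasso then needs no theory of its own, and in particular no
preliminary proof that its residual variance is close to the true one.

\begin{table}[!htb]
\begin{center}
\begin{tabular}{p{0.56\textwidth}|p{0.34\textwidth}}
usual argument & present argument\\
\hline\hline
transfer of compatibility from $\Sigma$ to $\bx^T\bx/n$
 & H\"older's inequality in (\ref{ratio})\\
\hline
oracle inequality for the Lasso, and choice of an approximating support under
$\ell_r$-sparsity & the scalar inequality (\ref{scalar})\\
\hline
two-sided bound on the residual variance, and oracle inequality, for the square
root Lasso & the bound $\|Z_j\|_n\le\|X_j\|_n$, then the same proof as for the
Lasso
\end{tabular}
\end{center}
\caption{The steps leading to the $\ell_1$-error bounds.}\label{tab}
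\end{table}

The proof also supplies a step left implicit in the original. Lemma 1 there
gives $\|\bx^T\eps/n\|_\infty=O_P(\tau)$. The oracle inequalities require more:
this quantity must lie below a fixed multiple of $\tau$ with probability tending
to one. Lemma \ref{lem.max} below gives this from two moments when
$p\to\infty$. For bounded $p$ it fails in general, but then the Cauchy--Schwarz
inequality suffices.

The argument relies on (A1) and on $\rho_\tau\to0$, both of which the theorem
provides. Oracle inequalities remain more general, since they also apply to
singular $\Sigma$ and to less sparse parameters.

\subsection{Related techniques}

Working with a bound on residual correlations and a bound on the $\ell_1$-norm
of the estimator is familiar from the Dantzig selector and its comparison with
the Lasso \citep{ct07,brt09,yz10}. The convexity step (\ref{convex}) is standard
\citep{bcw11,nrwy12}, as is the entrywise comparison of Gram matrices
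\citep{vdgb09}. The closest relative of Lemma \ref{lem.det} known to us is the
thresholding argument of \citet{cll11}, which starts from a bound on
$\|\delta\|_\infty$. We use the smaller quantity $\|\delta\|_2^2/\|\delta\|_1$,
which can be controlled through the smallest eigenvalue of $\Sigma$.

We claim no novelty for Lemma \ref{lem.max}. Its proof combines Nemirovski's
idea of smoothing the norm \citep[see][]{dvvw10}, the exponential potential of
sequential prediction \citep{cbl06}, and a martingale variance bound as in
\citet{dea81}.

\section{Proofs}\label{sec.proofs}

\subsection{Preliminary results}

\begin{lemm}\label{lem.det}
Let $\theta,\delta\in\R^d$ and $t>0$ satisfy
$\|\delta\|_2^2\le t\|\delta\|_1/8$ and
$\|\theta+\delta\|_1\le\|\theta\|_1+\|\delta\|_1/2$. Then
$\|\delta\|_1\le8\rho_t(\theta)$.
\end{lemm}
\noindent Proof. For real numbers $b$ and $h$,
\begin{equation}\label{scalar}
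|h|+|b|-|b+h|\le2\min(|b|,|h|)\le2\min(|b|,t)+2h^2/t.
\end{equation}
The first step is the triangle inequality. The second holds because either
$|h|\le t$ or $|h|\le h^2/t$. Summing over $(b,h)=(\theta_k,\delta_k)$ gives
$\|\delta\|_1/2\le2\rho_t(\theta)+\|\delta\|_1/4$.\hfill$\Box$

\begin{lemm}\label{lem.max}
Let $U_1,\ldots,U_n$ be independent centered vectors in $\R^d$, where
$d\le p^2$, and let $v>0$ satisfy $\EE\|U_i\|_\infty^2\le v^2$ for all $i$. Then
for every $u>0$,
\[
\PP\Big[\Big\|\frac1n\sum_{i=1}^nU_i\Big\|_\infty>(3+u)v\tau\Big]
\le\frac1{u^2\log p}.
\]
\end{lemm}
\noindent Proof. Put $a=2\tau/v$ and
$\phi(z)=a^{-1}\log\sum_k(e^{az_k}+e^{-az_k})$, so that
$\phi(z)\ge\|z\|_\infty$. The first derivative of $\phi$ in a direction $w$ is
the mean of a probability distribution on the numbers $\pm w_k$, and the second
is $a$ times its variance. They are thus bounded in absolute value by
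$\|w\|_\infty$ and $a\|w\|_\infty^2$.

Let $T_i=U_1+\cdots+U_i$, $T_0=0$ and $\Delta_i=\phi(T_i)-\phi(T_{i-1})$. Then
$|\Delta_i|\le\|U_i\|_\infty$. Since $U_i$ is centered and independent of the
past, Taylor's formula gives
$m_i:=\EE[\Delta_i\mid U_1,\ldots,U_{i-1}]\le av^2/2$. With
$M=\sum_i(\Delta_i-m_i)$ and $\log(2d)\le3\log p=3n\tau^2$, we obtain
\[
\|T_n\|_\infty\le\phi(T_n)\le\frac{\log(2d)}a+\frac{nav^2}2+M\le3nv\tau+M.
\]
Martingale differences are orthogonal, so
$\EE M^2\le\sum_i\EE\Delta_i^2\le nv^2$. By Chebyshev's inequality,
$\PP[M>unv\tau]\le1/(u^2\log p)$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}

\paragraph{Step 1: sparsity.}
The variables $Z_j^{(0)}$ and $X_k^{(0)}$ are bounded. Each is a linear form in
$X^{(0)}$ with one coefficient equal to $1$, so its second moment is at least
$C_1$. By Chebyshev's inequality, for any nonrandom $k=k_n$,
\begin{equation}\label{lower}
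\PP\big[\min(\|Z_j^0\|_n,\|X_k\|_n)\ge\sqrt{C_1}/2\big]\to1.
\end{equation}
Unless $\beta^0=0$, we have $\hat\Lambda_{\max}(S_0)\ge\|X_k\|_n$ with
$k=\min S_0$. Hence (A5,a) implies
$\|\beta^0\|_r^r=o(\tau^{r-1}/\sqrt{\log p})$. Now (S) follows from (A4) and
(A5), because
\[
\rho_\tau(\theta)\le\tau^{1-r}\|\theta\|_r^r
\qquad\text{and}\qquad
\rho_\tau(\theta)\le\tau\,|\{k:\theta_k\ne0\}|.
\]

\paragraph{Step 2: the $\ell_1$-errors.}
We show that
\begin{equation}\label{rates}
\|\hat\beta-\beta^0\|_1+\|\hat\gamma_j-\gamma_j^0\|_1=o_P(1/\sqrt{\log p}).
\end{equation}
To treat both regressions at once, let
$(y,\bw,\theta,\hat\theta,e,\mu,\sigma)$ stand for
\[
(Y,\bx,\beta^0,\hat\beta,\eps,\lambda,\sqrt{C_6})
\qquad\text{or}\qquad
(X_j,\bx_{-j},\gamma_j^0,\hat\gamma_j,Z_j^0,\lambda_X,C_3).
\]
Thus $y=\bw\theta+e$, and $\hat\theta$ minimizes $L(b)+\mu\|b\|_1$, where $L(b)$
is $\|y-\bw b\|_n^2$ or, for (\ref{nodesqrt}), $\|y-\bw b\|_n$. Put
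\[
\delta=\hat\theta-\theta,\quad x=\|\delta\|_1,\quad
\hat e=y-\bw\hat\theta,\quad \hat G=\bw^T\bw/n,\quad G=\EE\hat G.
\]
We first note that
\begin{equation}\label{three}
A:=\|\bw^Te/n\|_\infty+\|\hat G-G\|_\infty+\|\bw^T\hat e/n\|_\infty=O_P(\tau).
\end{equation}
For the first two terms this is Lemma \ref{lem.max}, with $v=C_2\sigma$ and
$v=2C_2^2$; the summands of $\bw^Te$ are centered by (\ref{proj}). By the KKT
conditions, the third term is at most $\mu/2$ for the Lasso. For the square root
Lasso it is at most $\mu\|\hat e\|_n$ (trivially so if $\hat e=0$), and
comparing the objective with its value at $b=0$ gives
$\|\hat e\|_n\le\|X_j\|_n\le C_2$.

The matrix $G$ is a principal submatrix of $\Sigma$, and
$\hat G\delta=\bw^T(e-\hat e)/n$. So (A1) and H\"older's inequality give
\begin{equation}\label{ratio}
C_1\|\delta\|_2^2\le\delta^TG\delta
=\delta^T\bw^T(e-\hat e)/n+\delta^T(G-\hat G)\delta\le Ax(1+x).
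\end{equation}
Therefore $\|\delta\|_2^2\le tx/8$, where
\[
t=K(1+x)\tau,\qquad K=1+8A/(C_1\tau)=O_P(1).
\]

If $p\le n^{1/4}$, then $x^2\le p\|\delta\|_2^2$ already gives
$x\le pt=K(1+x)p\tau$.

If $p>n^{1/4}$, Lemma \ref{lem.max} with $u=1$ shows that
$\|\bw^Te/n\|_\infty\le4C_2\sigma\tau$ with probability at least $1-4/\log n$.
The gradient $g=\nabla L(\theta)$ equals $-2\bw^Te/n$ for the Lasso and
$-\bw^Te/(n\|Z_j^0\|_n)$ for the square root Lasso. By (\ref{tuning}) and
(\ref{lower}), $\|g\|_\infty\le\mu/2$ with probability tending to one. On this
event, optimality of $\hat\theta$ and convexity of $L$ give
\begin{equation}\label{convex}
\mu\big(\|\hat\theta\|_1-\|\theta\|_1\big)\le L(\theta)-L(\hat\theta)
\le-g^T\delta\le\mu x/2.
\end{equation}
Lemma \ref{lem.det} applies, and since $t\ge\tau$,
\[
x\le8\rho_t(\theta)\le8(t/\tau)\rho_\tau(\theta)=8K(1+x)\rho_\tau(\theta).
\]

Let $R_n=p\tau$ in the first case and $R_n=8\rho_\tau(\theta)$ in the second.
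Then $R_n\sqrt{\log p}\to0$: in the first case it is at most $n^{-1/4}\log n$,
and in the second we use (S). With probability tending to one,
\[
\frac x{1+x}\le KR_n=o_P(1/\sqrt{\log p}).
\]
As $p\ge2$, this implies $\PP[x\le1]\to1$, and hence
$x=o_P(1/\sqrt{\log p})$. This proves (\ref{rates}).

\paragraph{Step 3: the limit.}
The KKT conditions give $Z_j^T\bx_{-j}\hat\gamma_j\ge0$, so
$Z_j^TX_j\ge\|Z_j\|_2^2$. Also
$\|Z_j\|_n\ge\|Z_j^0\|_n-C_2\|\hat\gamma_j-\gamma_j^0\|_1$. By (\ref{lower}) and
(\ref{rates}), the denominator in (\ref{desp}) is therefore positive with
probability tending to one. Substituting $Y=\bx\beta^0+\eps$ and
$Z_j=Z_j^0-\bx_{-j}(\hat\gamma_j-\gamma_j^0)$, we get
\[
\frac{Z_j^TX_j}{\sqrt n}(\hat b_j-\beta_j^0)
=\frac{\eps^TZ_j^0}{\sqrt n}
-\frac{\eps^T\bx_{-j}(\hat\gamma_j-\gamma_j^0)}{\sqrt n}
-\frac{Z_j^T\bx_{-j}(\hat\beta-\beta^0)_{-j}}{\sqrt n}.
\]
By (\ref{three}), both $\|\bx^T\eps\|_\infty/\sqrt n$ and
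$\|\bx_{-j}^TZ_j\|_\infty/\sqrt n$ are $O_P(\sqrt{\log p})$. H\"older's
inequality and (\ref{rates}) show that the last two terms are $o_P(1)$. By (A6)
they remain so after division by $\omega_{p;jj}$.

Finally, $\eps^TZ_j^0/\omega_{p;jj}$ is a sum of $n$ independent copies of
$\zeta_n=\eps^{(0)}Z_j^{(0)}/\omega_{p;jj}$. Since $Z_j^{(0)}$ is linear in
$X^{(0)}$, (\ref{proj}) gives $\EE\zeta_n=0$, and $\EE\zeta_n^2=1$ by
definition. The variables $\zeta_n^2\le C_3^2|\eps^{(0)}|^2/C_4$ are uniformly
integrable by (A7), so $\EE[\zeta_n^2\,I(\zeta_n^2>\kappa n)]\to0$ for every
$\kappa>0$. This is Lindeberg's condition. Hence
$\eps^TZ_j^0/(\sqrt n\,\omega_{p;jj})\Rightarrow\mathcal N(0,1)$, and the
theorem follows.\hfill$\Box$

\end{document}
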